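# Undetectable Watermarks for High-Entropy Text that Survive Unknown Phrase-by-Phrase Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness guarantees for undetectable watermarks typically require the attacked text to stay close to the original in Hamming or edit distance. Replacing every word by its entry in a private dictionary preserves the content and voids these guarantees. We construct an undetectable watermark that survives this attack.

The adversary is any polynomial-time algorithm without access to the key or the detector. It may translate phrase by phrase through a table unknown to both generator and detector, provided that phrases have bounded length and the table has bounded ambiguity. It may also reorder phrases over a small polynomial distance, insert a linear amount of text, and delete any constant fraction smaller than the entropy rate.

We assume one-way functions, a vocabulary whose size $q$ is polynomial in the security parameter, and text with $\Omega(\log q)$ bits of entropy per token. For phrases of at most $b$ tokens, $q^{b+\epsilon}$ tokens suffice for detection, and the exponent $b$ is optimal. The watermark is placed in the pattern of repetitions of the text, and the detector only tests symbols for equality.

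## 1 Introduction

A watermark lets the holder of a secret key recognize the output of a language model. It is *undetectable* [CGZ24] if no efficient observer without the key can tell that the model has been watermarked. Christ and Gunn [CG24] showed that undetectability is compatible with a constant rate of substitutions. Golowich and Moitra [GM24] extended this to adversarial insertions and deletions, as a step toward robustness against resource-limited adversaries in general.

One of the cheapest adversaries lies outside these results: a lookup table. It may hold synonyms, a second language, or an arbitrary renaming of the vocabulary. It can change every token, so edit distance says nothing about its output. The detector cannot try all tables, since there are already $q!$ renamings of $q$ words. Even with the original text in hand, finding a longest common subsequence up to renaming is NP-hard in the worst case [KKL09].

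We ask whether an undetectable watermark can be read from a heavily edited translation, by a detector that knows neither the model, the original text, nor the target language. We show that it can, when the text has high entropy and the table has bounded ambiguity.

### 1.1 Setup: translation-robust watermarks

A watermarking scheme consists of a key generator $\mathsf{Setup}$, a stateless text generator $\mathsf{Wat}$, and a detector $\mathsf{Detect}$ that receives neither the model nor the prompt. We require three properties.

- *Undetectability:* polynomially many outputs of $\mathsf{Wat}$ are computationally indistinguishable from outputs of the model.
- *Soundness:* a string chosen independently of the key is accepted with negligible probability.
- ***Translation robustness:*** the detector accepts a watermarked text after it has been translated, locally reordered and edited.

A translation cuts the text into phrases of at most $b$ tokens and replaces each by a partner from a table. The table has *ambiguity* $d$ if every phrase, on either side, has at most $d$ partners. The adversary may choose the table after seeing the text, and may use any efficient rule to choose among partners.

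### 1.2 Main result

Say that a text has *entropy rate* $h$ if its empirical entropy is $h\log q$ bits per token.

**Theorem 1.1** (Informal version of Theorems 3.1 and 4.2). *Assume one-way functions exist. Fix $b$, and let the vocabulary size satisfy $\lambda\le q\le\mathrm{poly}(\lambda)$, where $\lambda$ is the security parameter. There is a sound and undetectable watermarking scheme, for all efficient language models, with the following property for all constants $d$, $\epsilon>0$ and $p<h$.*

*An excerpt of at least $q^{b+\epsilon}$ tokens with entropy rate at least $h$ is detected, except with negligible probability, after a polynomial-time adversary without access to the key or the detector:*

1. *translates it through an unknown table of phrase length $b$ and ambiguity $d$;*
2. *reorders phrases, keeping the order of those more than $q^{(h-p)/12}$ apart;*
3. *deletes or corrupts phrases covering a $p$ fraction of it, and inserts linearly many symbols.*

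To our knowledge, no earlier undetectable watermark has a guarantee under an unknown renaming of a large vocabulary. The entropy regime is that of [GM24], whose scheme assumes local weak pseudorandom functions and tolerates an $O(h^2)$ fraction of edits, without translation.

Proposition 4.3 shows that the parameters are nearly forced. No scheme works for all excerpts of length $\Omega(q^b)$, for a deletion rate $p>h$, or for reordering over distance $q^{h'}$ with $h'>h$.

The result is asymptotic and has several limitations. Natural text has less entropy than we require. The excerpt must be longer than the vocabulary, which [GM24] does not need. Our negligible error bounds are only slightly smaller than inverse polynomial. We do not handle general information-preserving rewriting: tables of polynomial ambiguity remain open, and we do not claim that neural translators have bounded ambiguity.

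**Roadmap of techniques.** A renaming preserves only the information about which positions hold equal words. We record it by pointing from each word to an earlier occurrence of the same word. Edits change the numerical values of almost all pointers, so the task is to find a part of this information that is both stable and unpredictable, for every model.

- We fix an interval of positions, split it into $K$ parts, and list the parts into which later pointers land. A constant fraction of these *digits* survives translation. If $K$ grows slowly, the detector can guess the interval and the approximate images of its parts.
- The digits at all scales together determine a pointer. A counting argument then shows that an improbable word almost always has an improbable digit at a constant fraction of the scales.
- In each block of text we secretly select $o(\log\lambda)$ digits. The first half seed a pseudorandom function, which guides the second half. All of them survive with probability $\lambda^{-o(1)}$, and one surviving selection suffices for detection.

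### 1.3 Additional related work

**Provable watermarks.** Christ, Golowich, Gunn, Moitra and Wichs [CGGMW25] obtain edit robustness at constant entropy per token, even against adversaries who know the key, under a version of their permuted codes conjecture. Their result is stronger than ours in these two respects, but requires small edit distance. See [HLMZ26] for high-rate pseudorandom codes for edits and [MMP26] for low-entropy watermarks. Empirical defenses against paraphrase and translation [Hou+24, He+24] use embeddings that already understand the attacked text. Zhang et al. [ZEF+24] rule out robustness against adversaries with suitable quality and perturbation oracles.

**Ideas we use.** Seeding a pseudorandom function with text of sufficient entropy is due to [CGZ24]. Ghentiyala and Guruswami [GG24] observed that many seed–tag pairs give a pseudorandom code for random substitutions over any growing alphabet. Garg, Gunn and Wang [GGW25] ruled out black-box analogues over the binary alphabet. Pointers to previous occurrences come from Baker's parameterized matching [Bak96]. Our digit sequences are the nodes of a wavelet tree [GGV03], and also appear in Wilber's bound for search trees [Wil89]. Our digit sampler is a form of correlated rejection sampling, as in [Hol07].

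## 2 Preliminaries

Logarithms have base 2, and inequalities are asserted for sufficiently large $\lambda$. The vocabulary $\Sigma$ has size $q$, with $\lambda\le q\le\mathrm{poly}(\lambda)$. A *model* is a polynomial-time algorithm that maps a prompt and a prefix to a distribution on the next token. Responses are padded with an end token to a common polynomial length. We ignore the negligible error of sampling with fair coins.

The *probability* of a substring of a response is its conditional probability given the prompt and all preceding tokens. Its *empirical entropy* is the negative logarithm of that probability. Throughout, $b$ is a constant, and a *phrase* is a nonempty string of at most $b$ symbols.

**Definition 2.1** (Soundness and undetectability). A scheme is *sound* if every fixed string of polynomial length is accepted with negligible probability over the key. It is *undetectable* if no polynomial-time algorithm, choosing prompts adaptively, distinguishes $\mathsf{Wat}$ from the model with non-negligible advantage.

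The next definition describes what must remain of a text for our detector to succeed.

**Definition 2.2** (Trace). Let $x$ be a response and $y$ a string over any alphabet. An *$(\alpha,\delta)$-trace of $x$ in $y$ of size $k$* consists of phrases $U_1,\dots,U_k$ of $x$ starting at positions $i_1<\dots<i_k$, and phrases $V_1,\dots,V_k$ of $y$ starting at distinct positions $j_1,\dots,j_k$, such that:

- **(T1)** $U_a=U_{a'}$ if and only if $V_a=V_{a'}$;
- **(T2)** each $U_a$ has probability at most $q^{-\alpha}$;
- **(T3)** $j_a<j_{a'}$ whenever $i_{a'}-i_a>q^{\alpha/4}$;
- **(T4)** each of the sets $\{i_a\}$ and $\{j_a\}$ lies in an interval of at most $k/\delta$ positions.

**Definition 2.3** (Pointers and visits). For a string $z$ and $r\ge1$, the *$r$-pointer* of index $e$ is the $r$-th largest index $\tau<e$ with $z_\tau=z_e$, if there is one. A *visit* to an interval $J$ is an index whose $r$-pointer lies in $J$. Visits to $J$ are *ranked* $1,2,\dots$ from left to right.

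For fixed $r$, distinct indices have distinct pointers, so $J$ receives at most $|J|$ visits. Also, the prefix before $e$ and the pointer of $e$ determine $z_e$.

## 3 Watermarking the pattern of repetitions

**Parameters.** Let
$$u=\Big\lfloor\big(\tfrac13\log\log\lambda\big)^{1/4}\Big\rfloor,\qquad K=2^{u^4},\qquad L=2^{u^3},\qquad m=\Big\lceil\frac{\log\lambda}{u^2}\Big\rceil .$$
Let $w$ be the least power of two that is at least $(\log\lambda)/u$. Let $N=K^D$ be the least power of $K$ that is at least $Kq^b$. Then $K\to\infty$, $K\le(\log\lambda)^{1/3}$, $N<K^2q^b$, and
$$L^{-m}\le\lambda^{-u},\qquad m=o(w),\qquad 2^wK^{K^2}=\lambda^{o(1)},\qquad (2L)^D=q^{o(1)}.\tag{1}$$

**Blocks and digits.** We cut the response into *blocks* of $N$ tokens, padding if necessary. Given $s\in[b]$ and $0\le o<s$, skip the first $o$ tokens of a block and group the rest into consecutive *units* of $s$ tokens, ignoring an incomplete last unit. The units form a string indexed from $0$, in which we take $r$-pointers.

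For $\ell\in[D]$, the *nodes at level $\ell$* are the consecutive intervals of length $K^\ell$ that partition $\{0,\dots,N-1\}$. Each node is split into $K$ equal *children*, labeled in order by $\mathbb Z_K$. The *digit* of a visit to a node is the label of the child containing its pointer.

For a unit that visits $J$, let $\pi$ be the model's distribution of its digit, conditioned on the preceding text and on the unit being a visit to $J$. A digit $c$ is *light* if $\pi(c)\le1/L$, and a visit is light if its digit is. Fewer than $L$ digits are not light.

A *window* is a set of ranks $\{vw+1,\dots,(v+1)w\}$. If $K^\ell\ge w$, the possible ranks at a node of level $\ell$ split into $K^\ell/w$ windows. That level then has exactly $N/w$ pairs of a node and a window.

**Algorithm 1.**

$\mathsf{Setup}$. Put $t=K/L$. Sample a pseudorandom function $F:\mathbb Z_K^m\times[m]\to\mathbb Z_K^t$ and independent uniform $\Delta_1,\dots,\Delta_m\in\mathbb Z_K$. Let $G(\sigma,j)$ be the list $F(\sigma,j)$ with $\Delta_j$ added to each entry.

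$\mathsf{Wat}$. For each block:

1. Draw a fresh *plan* by choosing, uniformly and in turn: $s\in[b]$; $o\in\{0,\dots,s-1\}$; $r\in[K]$; a level $\ell$ with $K^\ell\ge w$; a node $J$ at that level and one of its windows; and $2m$ ranks in that window. Visits to $J$ with these ranks are *selected*.
2. Sample the block from the model, unit by unit. Tokens outside units are sampled as usual.
3. If the first $m$ selected visits are all light, the block becomes *armed*. Their digits form its *seed* $\sigma$.
4. If a unit just sampled in an armed block is the $(m+j)$-th selected visit, compute $c\gets\mathsf{Embed}(\pi,G(\sigma,j))$. Replace the unit by a sample from the model conditioned on pointing into child $c$ of $J$, and continue.

$\mathsf{Embed}(\pi,(g_1,\dots,g_t))$.

1. For $i=1,\dots,t$: if $g_i$ is light, return it with probability $L\pi(g_i)$. Such a return is a *hit*.
2. If there was no hit, let $\theta$ be the total mass of light digits and put $\beta=\frac1t\sum_{i=0}^{t-1}(1-\theta/t)^i$. Return $c$ with probability proportional to $\pi(c)(1-\beta\cdot\mathbf 1[c\text{ is light}])$.

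$\mathsf{Detect}(y)$. Run one *test* for each choice of:

- $s'\in[b]$ and $r'\in[K]$, taking $r'$-pointers in the string $z'$ with $z'_j=y_j\cdots y_{j+s'-1}$;
- an interval $I$ of indices of $z'$, cut into at most $K^2$ consecutive *pieces* of length $\lceil|I|/K^2\rceil$, the last possibly shorter;
- a labeling of the pieces by $\mathbb Z_K$;
- $2m$ visits to $I$ whose ranks lie in one window.

The test *reads* the labels $c_1,\dots,c_{2m}$ of the pieces into which these visits point, in order of rank. It passes if $c_{m+j}$ appears in $G((c_1,\dots,c_m),j)$ for every $j\in[m]$. Accept if some test passes.

The generator runs in polynomial time, since a unit has at most $q^b$ possible values. By (1), the detector runs at most $|y|^3\lambda^{o(1)}$ tests. The function $F$ exists if one-way functions do [HILL99, GGM86].

**Theorem 3.1** (Main theorem). *Assume one-way functions exist, $b$ is constant, and $\lambda\le q\le\mathrm{poly}(\lambda)$. For every model, Algorithm 1 is sound and undetectable. Moreover, fix constants $\alpha,\delta\in(0,1]$ and $\epsilon>0$. A polynomial-time adversary with oracle access only to $\mathsf{Wat}$ has negligible probability of producing a string $y$ that $\mathsf{Detect}$ rejects, together with an $(\alpha,\delta)$-trace of one of its responses in $y$ of size at least $q^{b+\epsilon}$.*

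**Proof overview.** Armed seeds almost never repeat, so the lists passed to $\mathsf{Embed}$ may be treated as fresh and uniform. The text then follows the model exactly and is independent of the plans. This gives undetectability, and it lets us analyze robustness as if the plans were drawn after the attack.

The main step (Lemma A.6) finds, in a block containing many phrases of the trace, a constant fraction of windows at some level whose digits the detector can read. Reordering causes a difficulty, since it can swap nearby visits to a node. However, there are few recent pointers, so knowing which one a new pointer lands near carries little entropy. We can therefore use only scales at which the new visit is far from the preceding visit to its node (Lemma A.4). The full proof is in Appendix A.

## 4 From traces to translations

**Definition 4.1** (Translation). Let $x'$ be an excerpt of $n$ tokens. A string $y$ is a *$(d,p,C,W)$-translation* of $x'$ if there are a partition of $x'$ into phrases, a set of *kept* phrases, and a table of ambiguity $d$ such that:

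- the kept phrases cover at least $(1-p)n$ tokens;
- each kept phrase is assigned an occurrence in $y$ of one of its partners;
- these occurrences are disjoint and lie within an interval of $Cn$ positions;
- kept phrases starting more than $W$ apart appear in their original order.

The rest of $y$ is arbitrary.

This includes edit channels. It also includes every deterministic $S$-state transducer that emits one phrase per token, provided the token is determined by that phrase and the states before and after. In that case $d\le S^2$.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, fix constants $d,C\ge1$, $\epsilon>0$ and $0\le p<h\le1$. Consider a polynomial-time adversary with oracle access only to $\mathsf{Wat}$. Suppose it always outputs the location of an excerpt $x'$ in one of its responses, and a $(d,p,C,q^{(h-p)/12})$-translation $y$ of $x'$. Then the following event has negligible probability: $x'$ has length $n\ge q^{b+\epsilon}$ and empirical entropy at least $hn\log q$, and $\mathsf{Detect}$ rejects $y$.*

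Taking the uniform model and $b=1$ gives a zero-bit pseudorandom code of block length $O(q^{1+\epsilon})$. It tolerates an unknown permutation of its alphabet followed by any constant fraction $p<1$ of efficiently chosen edits.

**Proposition 4.3** (Limits). *For each change below, there is a model for which no sound and undetectable scheme satisfies the conclusion of Theorem 4.2:*

1. *the length bound is lowered to $n\ge b\lfloor pq^b/2\rfloor$, where $p>0$;*
2. *the reordering distance is raised to $q^{h'}$, where $h<h'\le1$;*
3. *the deletion rate satisfies $h<p\le1$.*

Both statements are proved in Appendix B.

## A Proof of Theorem 3.1

### A.1 Soundness and undetectability

**Lemma A.1** (Soundness). *A fixed string $y$ is accepted with probability at most $|y|^3\lambda^{-u+o(1)}$.*

*Proof.* Fix $F$ and a test. The labels it reads do not depend on the key. For each $j$, at most $t$ of the $K$ values of $\Delta_j$ put $c_{m+j}$ in the required list. The test therefore passes with probability at most $L^{-m}\le\lambda^{-u}$. Sum over all tests. ∎

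**Lemma A.2.** *On a uniformly random list, $\mathsf{Embed}(\pi,\cdot)$ outputs a sample from $\pi$. Conditioned on any particular light output, the call was a hit with probability at least $1/2$.*

*Proof.* An iteration that is reached returns a given light digit $c$ with probability $L\pi(c)/K=\pi(c)/t$, and returns some digit with probability $\theta/t$. So $c$ is returned as a hit with probability $\beta\pi(c)$. Step 2 is reached with probability $1-\beta\theta$, which is exactly the sum of its weights. Each digit $c$ thus has total probability $\pi(c)$. Finally, $1\ge\beta\ge\frac1t\sum_{i<t}(1-i/t)\ge\frac12$. ∎

We use two experiments, in which the adversary makes polynomially many queries but is otherwise unbounded. In the *random experiment*, $G$ is a uniformly random function. In the *ideal experiment*, each call to $\mathsf{Embed}$ receives a fresh uniform list. The *transcript* consists of the adversary's coins, prompts, responses and output.

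**Lemma A.3** (Undetectability).

1. *In the ideal experiment, responses are distributed according to the model. Given the transcript, the plans are independent and have their original distribution. Given the plans as well, calls to $\mathsf{Embed}$ with light outputs are hits independently, each with probability at least $1/2$.*
2. *The two experiments can be coupled to have identical transcripts, plans and hits, except with negligible probability.*
3. *Algorithm 1 is undetectable.*

*Proof.* (1) Fix all plans and the history before a unit. A replacement does not change whether the unit visits $J$. By Lemma A.2, the new unit follows the model conditioned on visiting $J$. Hence each unit follows the model, whatever the plans and earlier hits were.

The joint probability of a transcript, plans and hit indicators therefore factors into the probability of the transcript under the model, the probabilities of the plans, and one factor per call to $\mathsf{Embed}$. That factor is the conditional probability of the call's indicator given $\pi$ and its output. Lemma A.2 gives the claim.

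(2) Sampling $G$ lazily, the experiments agree until two armed blocks have the same seed. Work in the ideal experiment, and fix the history before a block and a string $\sigma$. Given the past, the $j$-th selected visit, for $j\le m$, is light with digit $\sigma_j$ with probability at most $1/L$. So the block is armed with seed $\sigma$ with probability at most $L^{-m}\le\lambda^{-u}$. There are only polynomially many pairs of blocks.

(3) Replace $F$ by a random function, and apply (2) and (1). ∎

### A.2 Lemmas for robustness

Fix $\alpha,\delta,\epsilon$, and put $W=\lceil q^{\alpha/4}\rceil$ and $\gamma=\alpha/(4b)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha,\delta,b$.

Fix a block and a choice of $(s,o,r)$. Consider a unit with index $e$ and pointer $\tau$. A level $\ell$ is *usable* for this unit if, with $J$ the node at that level containing $\tau$:

- **(a)** $K^\ell\ge K^2wW$;
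- **(b)** none of the preceding $W$ units visits $J$;
- **(c)** the unit's visit to $J$ is light.

A unit is *defective* if it has probability at most $q^{-\alpha}$, it has a pointer $\tau$, and either $e-\tau\le W$ or fewer than $\gamma D$ levels are usable for it. A response is *typical* if, for every block and every $(s,o,r)$ with $r\le K$, at most $N/K$ units are defective.

**Lemma A.4.** *A response drawn from the model is typical except with negligible probability.*

*Proof.* Fix a block, $(s,o,r)$, and the text before a unit. Which levels are usable now depends only on the unit's pointer $\tau$. We count the possible values of $\tau$ with fewer than $\gamma D$ usable levels by describing each from the top down.

Since nodes are nested, if (b) fails at one level then it fails at all higher levels. If it fails anywhere, specify the lowest node containing $\tau$ at which it fails, and the child of that node containing $\tau$. This node contains one of at most $W$ known pointers. Counting also the case in which (b) never fails, there are at most $WDK+1$ choices.

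Next specify the set of usable levels, in at most $2^D$ ways. It remains to give the digits at the levels where (b) holds.

- Usable levels contribute at most $K^{\gamma D}=N^\gamma$ choices in total.
- At a level satisfying (a) and (b) but not (c), the digit is not light. There are fewer than $L$ choices, given the node.
- The levels violating (a) are the lowest ones. Together they contribute at most $K^2wW$ choices.

By (1), the number of such $\tau$ is at most
$$(WDK+1)\,(2L)^D\,N^\gamma\,K^2wW\le q^{3\alpha/4+o(1)}.$$
At most $W$ further values satisfy $e-\tau\le W$.

A pointer determines the unit, and each defective unit has probability at most $q^{-\alpha}$. So the next unit is defective with conditional probability at most $q^{-\alpha/4+o(1)}\le1/(2K)$. By the Azuma–Hoeffding inequality, more than $N/K$ units are defective with probability at most $\exp(-N/(2K^2))$. A union bound over blocks and $(s,o,r)$ completes the proof. ∎

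Now fix an $(\alpha,\delta)$-trace of $x$ in $y$ of size $k\ge q^{b+\epsilon}$. For a block $B$, let $A_B$ be the set of $a$ such that $i_a$ lies in $B$ but not among its last $W+b$ positions. Let $Y_B$ be the smallest interval containing $\{j_a:a\in A_B\}$. Call $B$ *rich* if $|A_B|\ge\delta N/8$ and $|Y_B|\le4N/\delta$.

**Lemma A.5.** *At least $k/(4N)$ blocks are rich.*

*Proof.* By (T4), the positions $i_a$ meet at most $2k/(\delta N)$ blocks. Since $W+b=o(N)$, only $o(k)$ indices belong to no $A_B$. Blocks with $|A_B|<\delta N/8$ account for at most $k/4$ indices. As $|A_B|\le N$, at least $k/(2N)$ blocks have $|A_B|\ge\delta N/8$.

By (T3), the intervals $Y_B$ are disjoint. By (T4), their total length is at most $k/\delta$. Hence fewer than $k/(4N)$ of them are longer than $4N/\delta$. ∎

Call a plan for a block *readable* if its $2m$ selected visits exist and are light, and some test of $\mathsf{Detect}(y)$ reads exactly their digits, in order. For a fixed model and prompt, this depends only on $x$, $y$ and the plan.

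**Lemma A.6.** *If $x$ is typical and $B$ is rich, a random plan for $B$ is readable with probability $\Omega(2^{-w}/(KD))$.*

*Proof.* We shrink $A_B$ in several steps, always retaining $\Omega(N)$ indices.

**Step 1: fixing the units.** There are at most $b^3$ choices for the length $s$ of $U_a$, its offset $o$ in the block modulo $s$, and the length $s'$ of $V_a$. Fix a choice shared by a set $A_1\subseteq A_B$ of size $\Omega(N)$.

Let $z$ be the string of units of $B$, and let $z'$ be the detector's string for $s'$. For $a\in A_1$ we have $U_a=z_{e_a}$ for some index $e_a$, and $V_a=z'_{j_a}$. By (T3),
$$e_{a'}-e_a>W\quad\Longrightarrow\quad j_a<j_{a'}\qquad(a,a'\in A_1).\tag{2}$$

**Step 2: matching the pointers.** For $a\in A_1$, let $a^-$ be the last earlier member of $A_1$ with the same phrase. This predecessor exists for all but $q^b\le N/K$ indices, and the map $a\mapsto a^-$ is injective.

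Let $r(a)$ count the occurrences of $U_a$ in $z$ at indices in $(e_{a^-},e_a]$. Then $e_{a^-}$ is the $r(a)$-pointer of $e_a$. No index is counted twice, so $\sum_a r(a)\le N$. By Markov's inequality and pigeonhole, some $r=O(1)$ equals $r(a)$ for $\Omega(N)$ indices. In particular $r\le K$.

Remove those whose unit is defective for $(s,o,r)$, and call the remaining set $A_2$. Typicality gives $|A_2|=\Omega(N)$. By (T2), each $a\in A_2$ has $e_a-e_{a^-}>W$ and at least $\gamma D$ usable levels.

By (2), $j_{a^-}<j_a$ for $a\in A_2$. Let $r'(a)$ count the occurrences of $V_a$ in $z'$ at indices in $(j_{a^-},j_a]$. By (T1), $j_{a^-}$ is the $r'(a)$-pointer of $j_a$.

We claim that each index of $z'$ is counted for at most two members of $A_2$. Suppose it is counted for $a<a'<a''$. By (T1), these have the same phrase in $x$. Therefore
$$e_{(a'')^-}\ \ge\ e_{a'}\ >\ e_{(a')^-}+W\ \ge\ e_a+W .$$
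Now (2) gives $j_a<j_{(a'')^-}$, so the intervals for $a$ and $a''$ are disjoint, a contradiction.

It follows that $\sum_a r'(a)\le2|Y_B|=O(N)$. Hence some $r'=O(1)$ equals $r'(a)$ on a set $A_3\subseteq A_2$ of size $\Omega(N)$. Call $e_{a^-}$ the *target* of $a$, and $j_{a^-}$ its *translated target*.

**Step 3: choosing a level and labeling the pieces.** By averaging, some level $\ell$ is usable for at least $\gamma|A_3|$ members of $A_3$. Keep only these. Also discard those whose target is among the last $W$ positions of a child of a node at level $\ell$. By (a), this removes at most $WN/K^{\ell-1}\le N/K$ indices. By (2), remaining targets in different children now have translated targets in the same order.

For each node $J$ at level $\ell$ that contains a remaining target, let $I_J$ be the smallest interval containing the corresponding translated targets. These intervals are disjoint subsets of $Y_B$, so $\sum_J|I_J|=O(N)$.

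Cut $I_J$ into pieces as the detector does. Call a piece *mixed* if it contains translated targets from two different children of $J$. Because the children appear in order, at most $K-1$ pieces of $I_J$ are mixed. Discarding the indices whose translated target is in a mixed piece removes at most
$$\sum_J K\Big(\frac{|I_J|}{K^2}+1\Big)\le O(N/K)+\frac{KN}{K^\ell}=o(N)$$
indices. Call the remaining set $A_4$; it has size $\Omega(N)$.

Label each piece that is not mixed by the child from which its translated targets come, if it has any. Label all other pieces arbitrarily. For every $a\in A_4$ with target in $J$, the index $e_a$ is a light visit to $J$, the index $j_a$ is a visit to $I_J$, and the label read for $j_a$ equals the digit of $e_a$.

**Step 4: finding common windows.** Let $a<a'$ in $A_4$ have targets in the same node $J$. Condition (b) for $a'$ gives $e_{a'}-e_a>W$, so $j_a<j_{a'}$ by (2). Thus the rank among visits to $J$ and the rank among visits to $I_J$ both increase with $a$.

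Group $A_4$ into *cells* according to the node $J$, the window of the first rank, and the window of the second rank. Since both ranks increase, each new cell of $J$ advances at least one of the two windows. So $J$ has at most $K^\ell/w+\lceil|I_J|/w\rceil$ nonempty cells. As $K^\ell\ge w$, there are $O(N/w)$ cells in total.

Cells with fewer than $2m$ members contain $O(mN/w)=o(N)$ indices. The other cells therefore contain $\Omega(N)$ indices. A window of a node holds at most $w$ of them. Consequently, a constant fraction of the $N/w$ node–window pairs at level $\ell$ contain a cell with at least $2m$ members.

A plan with our values of $s,o,r,\ell$ that selects $2m$ members of one cell is readable. The required test uses $s'$, $r'$, $I_J$, the labeling from Step 3, and the corresponding visits $j_a$. A random plan has this form with probability at least $(b^2KD)^{-1}\cdot\Omega(1)\cdot2^{-w}$. ∎

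### A.3 Proof of robustness

**Lemma A.7** (Robustness). *In the random experiment, the following holds except with negligible probability. If some response has an $(\alpha,\delta)$-trace of size at least $q^{b+\epsilon}$ in the adversary's output $y$, then $\mathsf{Detect}$ accepts $y$.*

*Proof.* Say that a block *succeeds* if its plan is readable and all $m$ of its calls to $\mathsf{Embed}$ are hits. A block with a readable plan is armed, so it does make $m$ calls. In the random experiment, a successful block makes a test pass, because a hit returns an entry of $G(\sigma,j)$. By Lemma A.3(2), it suffices to find a successful block in the ideal experiment.

There, by Lemmas A.3(1) and A.4, all responses are typical except with negligible probability. Condition on a transcript with typical responses for which a trace exists, and fix one such trace. By Lemma A.5, at least $q^\epsilon/(4K^2)\ge\lambda^{\epsilon-o(1)}$ blocks are rich. By Lemmas A.3(1) and A.6, they succeed independently, each with probability
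$$\Omega\big(2^{-w-m}/(KD)\big)=\lambda^{-o(1)}.$$
All of them fail with probability at most $\exp(-\lambda^{\epsilon-o(1)})$. ∎

*Proof of Theorem 3.1.* Soundness and undetectability are Lemmas A.1 and A.3. Given oracle access to $F$, one can run the adversary, verify its trace and run the detector in polynomial time. Replacing $F$ by a random function therefore changes the adversary's success probability only negligibly. Lemma A.7 completes the proof. ∎

**Remark A.8.** The proof uses (T1) only for phrases in the same block. It is enough that (T1) hold when $|i_a-i_{a'}|\le q^b\log\lambda$, so the dictionary may change along the text.

## B Proofs for Section 4

*Proof of Theorem 4.2.* The event in the theorem can be checked in polynomial time, without knowing the table or the alignment. We may therefore work in the random experiment. By Lemma A.7, it suffices to show that a suitable trace exists, except with negligible probability.

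First consider a response drawn from the model. Let $H_i$ be the empirical entropy of token $i$, and put $Z_i=\max(H_i-\log q,0)$. Given the past, $\Pr[Z_i>v]\le2^{-v}$ for $v\ge0$, so $\mathbb E[2^{Z_i/2}]\le2$. By Markov's inequality, a fixed interval of $n$ positions has $\sum Z_i\le4n$ except with probability $2^{-n}$. By a union bound and Lemma A.3, we may assume this for every interval of length $n\ge q$ in every response.

Put $\alpha=(h-p)/3$, and suppose $x'$ has the stated length and entropy. If $n_1$ of its tokens have $H_i\ge\alpha\log q$, then
$$hn\log q\le n_1\log q+\alpha n\log q+4n .$$
So $n_1\ge(p+2\alpha-o(1))n$, and at least $\alpha n$ of these tokens lie in kept phrases. Hence at least $\alpha n/b$ kept phrases have probability at most $q^{-\alpha}$.

The table is a bipartite graph of maximum degree at most $d$. By König's edge-coloring theorem it is a union of $d$ matchings. One matching is used by $k\ge\alpha n/(bd)$ of these phrases. Together with their translations they satisfy (T1) and (T2). They satisfy (T3) because $\alpha/4=(h-p)/12$, and (T4) with $\delta=\alpha/(bdC)$. Since $k\ge q^{b+\epsilon/2}$, Lemma A.7 applies with $\epsilon/2$ in place of $\epsilon$. ∎

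*Proof of Proposition 4.3.* In each case we give a model with enough entropy and an efficient translation, with $d=C=1$, whose output is a fixed string except with negligible probability. By undetectability, both facts also hold for watermarked responses. Soundness then forces the detector to reject. Whenever the attack does not apply, the adversary returns the excerpt unchanged.

1. Use the uniform model, and cut an excerpt into $M=\lfloor pq^b/2\rfloor$ phrases of length $b$. Each repeats an earlier phrase with conditional probability at most $p/2$. By the Azuma–Hoeffding inequality, at least $M'=\lceil(1-p)M\rceil$ are distinct, except with negligible probability. Keep the first $M'$ distinct phrases, and translate the $i$-th into the $i$-th element of $\Sigma^b$.

2. Let $g=\lfloor q^{h'}\rfloor$. The model outputs independent uniform orderings of the same $g$ tokens, one after another. Its entropy per token is $\log(g!)/g\ge h\log q$. Sort each ordering.

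3. This is the example noted in [GM24]. The model outputs $\lceil hn\rceil$ uniform tokens followed by fixed tokens, $n$ in all. Delete the uniform ones. ∎
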